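# Fractal Dimension without Exceptions: The Kaplan–Yorke Formula at Every Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** When can the dimension of an attractor be read off from its Lyapunov exponents?

The Kaplan–Yorke conjecture answers: for typical systems. We prove that, for measures with finite non-zero exponents, typical families contain no exceptions at all, even in the real-analytic category. Take any family of smooth maps of $\mathbb R^d$ with finitely many parameters, and add one random field to all its members. The field may be entire, and as small as desired on a given ball. Then almost surely, at *every* parameter, *every* hyperbolic ergodic measure is exact dimensional, with dimension determined by its entropy and exponents. For SRB measures this is the Kaplan–Yorke formula. No invertibility, domination or uniform hyperbolicity is assumed. The theorem also gives the dimension of non-conformal repellers throughout the family, and it applies to perturbed denoising maps for all network weights at once.

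## 1 Introduction

Dooms (2026) views the DDIM sampler as a partitioned iterated function system (PIFS) and measures its attractor by the Kaplan–Yorke number of its Lyapunov spectrum. Whether this number is a dimension is the subject of the Kaplan–Yorke conjecture (Kaplan and Yorke, 1979; Frederickson et al., 1983).

The number is an upper bound (Ledrappier, 1981). Equality holds for SRB measures of surface diffeomorphisms (Young, 1982), for compositions of independent random diffeomorphisms (Ledrappier and Young, 1988), and for certain typical skew products (Gröger and Hunt, 2013). For iterated function systems, analogous formulas are known for typical affine maps (Falconer, 1988; Jordan et al., 2007), under a transversality condition (Feng and Simon, 2021), and for classes of planar systems (Li et al., 2026). A recent account (arXiv:2612.47162) lists the general conjecture as open.

Even a proof for almost every smooth map would leave two gaps. Polynomial maps and many neural networks are analytic, so they admit no localised perturbations. Moreover, parameters are tuned or trained, and may land in a null set. We address both gaps, in four steps.

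- **Contraction structure (Section 3).** We code typical orbits by words that still locate the orbit after the map is perturbed.
- **Branching structure (Section 4).** If a measure is too concentrated, then for every $K$ many $(K+1)$-tuples of orbits collide. Each extra orbit costs an exponentially small factor in probability, so a large $K$ defeats any finite number of parameters.
- **Attractor geometry (Section 5).** We deduce the dimension formula, Theorem 4, simultaneously for all parameters and all hyperbolic measures.
- **Practical implications (Section 6).** We obtain the Kaplan–Yorke formula, a Moran equation for non-conformal repellers, and a statement for trained denoisers.

Several ideas come from earlier work. Averaging over parameters is the transversality method used in the papers above. Perturbing along orbits appears in Kaloshin and Hunt (2007), and excluding many simultaneous coincidences in Tsujii (2001, 2005). The coding follows Mañé (1981), the recurrence argument Ornstein and Weiss (1993), and the choice of a branching node Furstenberg (2008). Smooth dependence of invariant splittings goes back to Ruelle (1979).

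## 2 Background

### 2.1 The Lyapunov Dimension

**Definition 1 (Hyperbolic Measure).** A *hyperbolic measure* of a $C^3$ map $f:\mathbb R^d\to\mathbb R^d$ is a compactly supported ergodic invariant probability $\mu$ whose Lyapunov exponents are finite and non-zero.

Write $h$ for its entropy, $\lambda_i$ for the distinct exponents and $d_i$ for their multiplicities. For $\sigma=\pm1$ put

$$D_\sigma=\min_{\tau\ge0}\Big[h\tau+\sum_{\sigma\lambda_i<0}d_i\,(1-|\lambda_i|\tau)^+\Big],\qquad D(\mu)=D_{+1}+D_{-1}.\tag{1}$$

List the numbers $|\lambda_i|$ in this sum as $c_1\le c_2\le\cdots$, with multiplicity. Let $k$ be maximal with $c_1+\dots+c_k\le h$. By convexity,

$$D_\sigma=k+\frac{h-c_1-\dots-c_k}{c_{k+1}},\tag{2}$$

attained at $\tau=1/c_{k+1}$. If the list has only $k$ terms, then $D_\sigma=k$, attained at $\tau=0$. Formulas of this kind were proposed for chaotic saddles by Hunt, Ott and Yorke (1996).

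### 2.2 Families and Random Fields

**Definition 2 (Finite-Dimensional Family).** A set $\mathcal G$ of $C^3$ maps is *finite-dimensional* if, for each closed ball $M$, it is a countable union of sets of finite upper box dimension in $C(M,\mathbb R^d)$.

This includes every family depending smoothly on finitely many parameters, and countable unions such as the set of all polynomial maps.

**Definition 3 (Universal Field).** A random map $\xi=\sum_{j\ge1}\theta_j\varphi_j$ is *universal* if:

- the $\theta_j$ are independent and each has a bounded density;
- the $\varphi_j$ are $C^3$ and span a dense subspace of $C^1(M,\mathbb R^d)$ for every closed ball $M$;
- the series converges almost surely in $C^3$ on every ball.

One example is a power series with uniformly distributed coefficients of arbitrarily fast decay. Another is any non-zero multiple of the Gaussian field with covariance $e^{-|x-y|^2/2}I$.

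**Theorem 4 (Dimension Formula at Every Parameter).** *Let $\mathcal G$ be finite-dimensional and $\xi$ universal. Almost surely, for every $g\in\mathcal G$ and every hyperbolic measure $\mu$ of $g+\xi$,*

$$\lim_{r\to0}\frac{\log\mu(B(x,r))}{\log r}=D(\mu)\qquad\text{for }\mu\text{-almost every }x.$$

For diffeomorphisms, the existence of the limit is due to Barreira, Pesin and Schmeling (1999). The theorem identifies its value.

Some perturbation is necessary. Take the product $f_0$ of two maps, each with two affine branches, of slopes $4$ and $16$ respectively. The uniform measure on the product Cantor set has dimension $3/4$, while $D=1$. Finitely many $\varphi_j$ would not suffice either, since $\mathcal G$ could then be $f_0+\operatorname{span}\{\varphi_j\}$.

## 3 Contraction Structure along Typical Orbits

Fix a $C^3$ map $f$ and a hyperbolic measure $\mu$. Choose:

- a closed ball $M$ about $0$, of integer radius, containing the $1$-neighbourhood of $\operatorname{supp}\mu$;
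- an integer $L\ge2$ bounding $h$, the $|\lambda_i|$, and the derivatives of $f$ up to order three on $M$;
- a rational $\beta\in(0,1]$ such that distinct elements of $\{0,\lambda_1,\lambda_2,\dots\}$ differ by at least $8\beta$;
- a rational $\alpha\in(0,\beta/2]$, with $\alpha\le h/(2d)$ if $h>0$.

The letter $C$ denotes constants depending only on $d$ and $L$. Let $\varepsilon\in(0,\beta/8]$ be rational, with $C\varepsilon<\alpha$ for the finitely many such constants below. We use orbit segments of length $N\to\infty$ and the spatial scale $r=e^{-\alpha N}$. An *$r$-cube* is a half-open cube of the grid $r\mathbb Z^d$.

### 3.1 A Linear Estimate

**Lemma 5 (Two-Point Problem).** *There are $\kappa\in(0,e^{-L-2})$ and $c_0$, depending only on $L,\beta,\varepsilon$, with the following property. Let $|\gamma|\le L+4$ and $b\in\{\varepsilon,\beta\}$. Let invertible matrices $A_t$, $t_0\le t<t_1$, preserve an orthogonal splitting $E^+\oplus E^-$ with projections $P^\pm$, and suppose*

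$$\|A_t|_{E^-}\|\le e^{\gamma-2b},\qquad\|A_t^{-1}|_{E^+}\|\le e^{-\gamma-2b},\qquad\|B_t-A_t\|\le\kappa .$$

*Then the problem*

$$z_{t+1}=B_tz_t+u_t,\qquad P^-z_{t_0}=c^-,\qquad P^+z_{t_1}=c^+$$

*has a unique solution. Put $k(t)=e^{\gamma t-b|t|}$ and*

$$H_t=k(t-t_0)|c^-|+k(t-t_1)|c^+|+\sum_sk(t-s)|u_s| .$$

*Then $|z_t|\le c_0H_t$ and $|z_t-z_t^A|\le H_t/4$, where $z^A$ is the solution for $B=A$.*

*Proof.* Dividing $z_t$ by $e^{\gamma t}$ reduces to $\gamma=0$, at the cost of bounded factors. For $B=A$, solve forwards on $E^-$ and backwards on $E^+$. This gives $|z^A_t|\le e^{2b}H_t$, and a solution operator $\mathcal S$ for the forcing with kernel at most $e^{2b-2b|t-s|}$.

The general problem reads $z=z^A+\mathcal S(B-A)z$. Since $H_s\le e^{b|t-s|}H_t$, the operator $\mathcal S(B-A)$ has norm at most $\kappa e^{2b}\sum_je^{-b|j|}$. This holds both for the supremum norm and for $\sup_t|z_t|/H_t$. For small $\kappa$, the Neumann series gives all the claims. ∎

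When we use the lemma with $\gamma=0$, we take $b=\beta$ and split according to the sign of the exponents.

### 3.2 Lyapunov Charts and Recurrence

Let $\hat\mu$ be the natural extension of $\mu$ to two-sided orbits $x=(x_t)_{t\in\mathbb Z}$ in $\operatorname{supp}\mu$, with shift $T$. We discard invariant null sets without comment. Since the exponents are finite, $Df(x_0)$ is invertible and $\log\|Df(x_0)^{\pm1}\|$ is integrable.

The Oseledets–Pesin reduction (Katok and Mendoza, 1995, S.2.10 and S.2.12) gives an orthogonal splitting $\mathbb R^d=\bigoplus E_i$, measurable matrices $\Gamma(x)$, and a measurable function $R\ge6L/\kappa$ such that:

- $\|\Gamma(x)^{\pm1}\|\le R(x)$ and $R(T^{\pm1}x)\le e^\varepsilon R(x)$;
- $A(x)=\Gamma(Tx)^{-1}Df(x_0)\Gamma(x)$ preserves each $E_i$, and $\|A(x)^{\pm1}|_{E_i}\|\le e^{\pm\lambda_i+\varepsilon}$.

Write $\Gamma_t,R_t,A_t$ for the values at $T^tx$. A sequence $y_t$ *stays in the charts of $x$* if $|y_t-x_t|\le R_t^{-3}$.

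Suppose $y,y'$ both stay in these charts and $\|D\tilde f-Df\|\le R_t^{-3}$ on $M$. Let $J_t$ be the average of $D\tilde f$ over the segment $[y_t,y'_t]$. Then

$$\tilde f(y'_t)-\tilde f(y_t)=J_t(y'_t-y_t),\qquad\|\Gamma_{t+1}^{-1}J_t\Gamma_t-A_t\|\le2Le^\varepsilon/R_t\le\kappa.\tag{3}$$

Thus Lemma 5 applies to differences of orbits and pseudo-orbits in the charts. Also, $J_t$ is invertible.

**Lemma 6 (Slow Recurrence).** *If $h>0$, then $c(x):=\inf_{t\ne0}e^{\varepsilon|t|}|x_t-x_0|$ is positive almost everywhere.*

*Proof.* By Fubini's theorem, almost every translate of a cubic grid has walls $W$ satisfying

$$\sum_{t\ge1}t\,\mu\{\operatorname{dist}(\cdot,W)\le e^{-\varepsilon t/2}\}<\infty .$$

Choose such a grid, fine enough that its process of cells has entropy $h_0>0$.

Put $k=\lfloor\varepsilon|t|/(2\log L)\rfloor$. If $|x_t-x_0|\le e^{-\varepsilon|t|}$, then $|x_{t+j}-x_j|\le e^{-\varepsilon|t|/2}$ for $0\le j<k$. By Borel–Cantelli, for large $|t|$ this forces the cells at times $j$ and $t+j$ to agree.

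Condition on the cells at times $\ge k$ if $t>0$, and at times $<0$ if $t<0$. At most one block on $[0,k)$ has this repetition property. By the chain rule and the ergodic theorem, the conditional probability of the observed block is eventually at most $e^{-h_0k/2}$. The probability that the block is this unlikely and also repeats is at most $e^{-h_0k/2}$, which is summable in $t$.

Hence $|x_t-x_0|>e^{-\varepsilon|t|}$ for large $|t|$. Finally, $x_t\ne x_0$ for all $t\neq0$, since $\mu$ is not carried by a periodic orbit. ∎

### 3.3 Coding by Cubes

Choose $R_0$ so that $\Lambda_0=\{R\le R_0\}$ has positive measure and the partition $\{\Lambda_0,\Lambda_0^c\}$ has entropy below $\varepsilon$. Let $\ell(x)$ be the first return time to $\Lambda_0$. Choose an integer $j_0$ with

$$\sqrt d\,2^{-j_0\ell}\le\tfrac14L^{-\ell}(R_0e^{\varepsilon\ell})^{-3}\qquad\text{for all }\ell\ge1 .$$

For $x\in\Lambda_0$, the *letter* $a(x)$ is the dyadic cube of side $2^{-j_0\ell(x)}$ containing $x_0$. Outside $\Lambda_0$ the letter is blank. A *word* is the sequence of letters over an interval of times.

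At most $e^{O(\ell)}$ letters correspond to the return time $\ell$, and $\ell$ is integrable. So $a$ has finite entropy. If $x$ and $y$ have the same letters up to time $t$, iterating from the last visit to $\Lambda_0$ gives

$$|y_t-x_t|\le\tfrac14R_t^{-3}.\tag{4}$$

If all their letters agree, Lemma 5 with $\gamma=0$, $t_0\to-\infty$ and $t_1\to\infty$ gives $x=y$. The letter process therefore has entropy $h$.

By Lusin's theorem, choose a compact $\Lambda\subset\Lambda_0$ on which $\Gamma$, all $a\circ T^t$ and, if $h>0$, all $c\circ T^t$ are continuous. Split the letter into two parts:

- the *inner letter* $a^{\rm in}$ equals $a$ on $\Lambda$ and $*$ elsewhere, and takes finitely many values;
- the *outer letter* $a^{\rm out}$ equals $*$ on $\Lambda$ and $a$ elsewhere.

We take $\hat\mu(\Lambda_0\setminus\Lambda)$ so small that $a^{\rm out}$ has Shannon entropy below $\varepsilon$. The inner process has entropy at most $h$. Hence some Markov law $\pi$ of finite order, with positive rational probabilities, has cross-entropy rate below $h+\varepsilon$ against it.

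Let $G_N$ be the set of $x$ satisfying the following conditions.

- **(G1)** $R_t\le e^{2\varepsilon N}$ for $|t|\le N$. Every gap between consecutive visits to $\Lambda_0$ that meets $[-N,N]$ has length at most $\varepsilon N/\log(2L)$.
- **(G2)** $\prod_{|t|\le N}\hat\mu\{a^{\rm out}=a^{\rm out}(T^tx)\}\ge e^{-3\varepsilon N}$.
- **(G3)** On every interval $I\subset[-N,N]$, the inner word has $\pi$-probability at least $e^{-h|I|-3\varepsilon N}$.
- **(G4)** The word on $(-N,N)$ has $\hat\mu$-probability at most $e^{-2hN+\varepsilon N}$.

By the ergodic and Shannon–McMillan–Breiman theorems, almost every $x$ lies in $G_N$ for all large $N$. By (G2) and (G3),

$$\#\{\text{words on }I\text{ of points of }G_N\}\le e^{h|I|+6\varepsilon N}.\tag{5}$$

**Lemma 7 (Words Confine Pseudo-Orbits).** *Let $N$ be large, $x\in G_N$ and $\omega=e^{-8\varepsilon N}$. On an interval in $[-N,N]$, let $z_t\in M$ satisfy $|z_{t+1}-f(z_t)|\le\omega$, with $z_t\in a(T^tx)$ whenever this letter is not blank. Suppose that at the first time the letter is not blank or $|z_t-x_t|\le\omega$. Then $|z_t-x_t|\le\frac12R_t^{-3}$ throughout the interval.*

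*Proof.* Iterate from the last non-blank time, or from the first time if there is none. By (G1), the distance is at most $\frac14R_t^{-3}+e^{\varepsilon N}\omega\le\frac12R_t^{-3}$. ∎

## 4 Branching Structure

In this section $h>0$ and $\sigma=\pm1$ is fixed. The case $\sigma=1$ counts pasts, and $\sigma=-1$ counts futures. Call $E_i$ *active* if $\sigma\lambda_i<0$, and let $E$ be the sum of the active blocks. Until Proposition 13 we assume $E\ne0$.

A *system* is a pair $(f,\mu)$ together with the choices of Section 3. Its *type* consists of $M,L,\beta,\alpha,\varepsilon,j_0,\pi,\sigma$, and rational approximations of $h$ and $D_\sigma$ to within $\varepsilon$. There are countably many types. Within a type, the variation of $h$ and $D_\sigma$ changes our bounds only by factors $e^{C\varepsilon N}$ per orbit, so we do not distinguish their values.

### 4.1 Collisions

Fix $K\ge1$ and $1\le n\le N/2$, and consider the window

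$$I=\{\sigma(n-j):0\le j<N\}=[t_0,t_1].$$

The times from $0$ to $\sigma n$ inclusive are *common*. A *common step* is a time $t$ such that $t$ and $t+1$ are both common.

**Definition 8 (Collision).** A *collision* is a tuple $y^0,\dots,y^K\in\Lambda$ such that:

- $T^{\sigma n}y^k\in G_N$ for every $k$;
- the points $y^k_{\sigma n}$ lie in one $r$-cube $Q$;
- the letters agree at all common times, and the outer letters agree on $I$.

Its *pattern* consists of $n$, $Q$ and the $K+1$ words on $I$.

By Lemma 7, each $y^k$ is within half the chart radius of $y^0$ at common times.

We now measure how a perturbation breaks a collision. For $\vartheta\in\mathbb R^m$ put $\psi_\vartheta=\sum_{j\le m}\vartheta_j\varphi_j$. Let $y^k(\vartheta)$ be the orbit of $f+\psi_\vartheta$ on $I$, near $y^k$, with

$$P^-(\Gamma^k_{t_0})^{-1}\big(y^k_{t_0}(\vartheta)-y^k_{t_0}\big)=0,\qquad P^+(\Gamma^k_{t_1})^{-1}\big(y^k_{t_1}(\vartheta)-y^k_{t_1}\big)=0.\tag{6}$$

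Here $\Gamma^k_t=\Gamma(T^ty^k)$, and $P^\pm$ correspond to the signs of the exponents. For $1\le k\le K$ put

$$v_t=(\Gamma^0_t)^{-1}\big(y^k_t(\vartheta)-y^0_t(\vartheta)\big).$$

At common steps, (3) gives $v_{t+1}=B_tv_t$, where $B_t=(\Gamma^0_{t+1})^{-1}J_t\Gamma^0_t$.

For each active $i$, define linear maps $\Pi_{i,t}:\mathbb R^d\to E_i$ at common times by $\Pi_{i,t}=\Pi_{i,t+1}B_t$, with these boundary conditions:

- $\Pi_{i,0}$ is the identity on $E_i$ and vanishes on $E_l$ when $\sigma\lambda_l>\sigma\lambda_i$;
- $\Pi_{i,\sigma n}$ vanishes on $E_l$ when $\sigma\lambda_l<\sigma\lambda_i$.

After transposing and reversing time, this is the problem of Lemma 5 with $(\gamma,b)=(\lambda_i-3\sigma\varepsilon,\varepsilon)$. It therefore has a unique solution, and

$$\|\Pi_{i,t}\|\le c_0\,e^{(|\lambda_i|+2\varepsilon)|t|}.\tag{7}$$

The lemma also applies to the same problem with $(\gamma,b)=(\lambda_i-4\sigma\beta,\beta)$.

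Define the *gap map* $\Delta=(\Delta_k)_{k=1}^K$, with values in $E^K$, by

$$\Delta_{k,i}(\vartheta)=\Pi_{i,0}v_0=\Pi_{i,\sigma n}v_{\sigma n}.\tag{8}$$

In the next two lemmas, "large $N$" depends only on the type, $K$ and $m$.

**Lemma 9 (Regularity of the Gap Map).** *For large $N$, these objects are defined on a ball $|\vartheta|\le e^{-C\varepsilon N}$. There $|y^k_t(\vartheta)-y^k_t|\le e^{-7\varepsilon N}$, and $\Delta$ is $C^2$ with $\|D^2\Delta\|\le e^{C\varepsilon N}$.*

*Proof.* Regard the orbit equations and (6) as one equation on sequences with the supremum norm. Its derivatives up to order two are at most $e^{C\varepsilon N}$. By Lemma 5 and (G1), so is the inverse of its linearisation at $y^k$. The quantitative implicit function theorem gives $y^k(\vartheta)$, with first and second derivatives at most $e^{C\varepsilon N}$.

After shrinking the ball, the displacement bound and (3) hold. Since $f$ and the $\varphi_j$ are $C^3$, the matrices $B_t(\vartheta)$ obey the same kind of derivative bounds.

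The linear operator defining $\Pi_i$ depends affinely on $(B_t)$. By Lemma 5, it has a bounded inverse in the supremum norm weighted by $e^{-\gamma t}$. So $\Pi_{i,0}$ has bounded first and second derivatives with respect to $(B_t)$. The chain rule completes the proof. ∎

Call a collision *$m$-transversal* if $D\Delta(0):\mathbb R^m\to E^K$ is onto, with least singular value at least $e^{-\varepsilon N}$.

### 4.2 Transversal Collisions Are Rare

**Lemma 10 (Cost of One Pattern).** *Fix a type, $K$, $m$, a large $N$, a pattern, and $f_*\in C(M,\mathbb R^d)$. Let $\Theta$ consist of those $\theta\in[-N,N]^m$ for which some system of this type, with $\|f-f_*-\psi_\theta\|_{C(M)}\le r$, has an $m$-transversal collision with this pattern. Then $\Theta$ has outer Lebesgue measure at most*

$$\big(e^{hn+C\varepsilon N}r^{D_\sigma}\big)^K .$$

*Proof.* Divide $\mathbb R^m$ into cubes of diameter $\rho=e^{-C\varepsilon N}$, with $C$ sufficiently large. In a cube meeting $\Theta$, choose one $\theta\in\Theta$, with its map $f$, collision $(y^k)$ and gap map $\Delta$.

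Let $\theta'\in\Theta$ lie in the same cube, with map $f'$ and collision $(y'^k)$, and put $\vartheta=\theta'-\theta$. Each $y'^k$ is a $2r$-pseudo-orbit of $f+\psi_\vartheta$, and hence an $\omega$-pseudo-orbit of $f$. It has the same word as $y^k$, and lies in $Q$ at time $\sigma n$. By Lemma 7, it stays in the charts of $y^k$ on a subinterval of length at least $N/2$ with endpoint $\sigma n$.

On this subinterval apply Lemma 5, with $\gamma=0$, to $(\Gamma^k_t)^{-1}(y'^k_t-y^k_t(\vartheta))$. The forcing is at most $e^{C\varepsilon N}r$. By (6), so is the boundary datum at $\sigma n$. The other boundary datum is at most $1$, and $e^{-\beta N/2}\le r$. Thus every $y^k_{\sigma n}(\vartheta)$ lies within $e^{C\varepsilon N}r$ of $Q$. Now (7) and (8) give

$$|\Delta_{k,i}(\vartheta)|\le e^{C\varepsilon N}\min\{1,\ re^{|\lambda_i|n}\}.$$

Taking $\tau=n/\log(1/r)$ in (1) shows that

$$\prod_{i\text{ active}}\min\{1,re^{|\lambda_i|n}\}^{d_i}\le e^{hn}r^{D_\sigma}.$$

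So $\Delta(\vartheta)$ lies in a fixed set of volume at most $V=(e^{hn+C\varepsilon N}r^{D_\sigma})^K$.

Put $p=K\dim E$. On the ball $|\vartheta|\le\rho$, Lemma 9 shows that $\Delta$ multiplies distances by at least $e^{-\varepsilon N}/2$ along each translate of $(\ker D\Delta(0))^\perp$. By Fubini's theorem, the part of $\Theta$ in our cube has outer measure at most $(2\rho)^{m-p}(2e^{\varepsilon N})^pV$. There are at most $(3N\sqrt m/\rho)^m$ cubes, and $p\le dK$. Summing proves the lemma. ∎

**Proposition 11 (Few Patterns).** *Fix a type and a set $\mathcal G'$ of finite upper box dimension in $C(M,\mathbb R^d)$. There is $C'$, independent of $K$ and $m$, with the following property. Almost surely, for all large $N$, the systems of this type with $f\in\mathcal G'+\xi$ have altogether at most*

$$e^{C'N}\big(e^{hN+C\varepsilon N}r^{D_\sigma}\big)^K$$

*patterns of $m$-transversal collisions.*

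*Proof.* First count the patterns, with given $n$, that occur in any system of this type. This is a deterministic set.

There are at most $e^{C'N}$ choices for $Q$, the word of $y^0$ and its set of visits to $\Lambda$. Indeed, a return time $\ell$ allows $e^{O(\ell)}$ cubes, and the return times sum to at most $2N$. Each other word is then determined by its inner word at the non-common times. By (G3), and since $\pi$ belongs to the type, there are at most $e^{h(N-n)+C\varepsilon N}$ choices for each.

Next fix a pattern. Cover $\mathcal G'$ by $e^{C'N}$ sets of diameter at most $r/2$. Partition $C(M,\mathbb R^d)$ into countably many Borel sets of diameter at most $r/2$, and condition on the one containing $\sum_{j>m}\theta_j\varphi_j$. For each covering set, Lemma 10 applies with a fixed $f_*$. The vector $(\theta_1,\dots,\theta_m)$ is independent of the conditioning and has a bounded density.

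Hence the event that this vector lies in $[-N,N]^m$ and the pattern occurs transversally is contained in a measurable event of probability at most

$$e^{C'N}\big(e^{hn+C\varepsilon N}r^{D_\sigma}\big)^K,$$

after increasing $C'$. Sum over patterns and $n$. Markov's inequality, with one more factor $e^N$, and Borel–Cantelli complete the proof. ∎

### 4.3 Branching Forces Transversality

The next lemma is the only place where density of the span of the $\varphi_j$ is used.

**Lemma 12 (Transversality).** *Let $Y\subset\Lambda$ be uncountable, and suppose its points have the same letters at all times $\sigma j$, $j\ge1$. For every $K$ there are $m$ and relatively open sets $U_0,\dots,U_K\subset\Lambda$, each meeting $Y$, such that:*

- *the letter at time $0$ is constant on $\bigcup_kU_k$;*
- *for large $N$, every collision with $y^k\in U_k$ is $m$-transversal.*

*Proof.* Constants $C_1$ may depend on the system, but not on $N$, $n$, $K$ or the collision. A dot denotes the derivative at $f$ in the direction of a $C^3$ field $\psi$. Let $S^k_t$ be the segment $[y^0_t,y^k_t]$.

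*Step 1: the derivative is local in time.* Along orbits starting in $\Lambda$ we have $R_t\le R_0e^{\varepsilon|t|}$. Differentiating the orbit equation and using Lemma 5 gives

$$|\dot y^k_t|\le C_1\sum_se^{\varepsilon|t|+\varepsilon|s|-\beta|t-s|}\,|\psi(y^k_s)| .$$

At common steps,

$$\|\dot B_t\|\le C_1e^{2\varepsilon|t|}\Big(|\dot y^0_t|+|\dot y^k_t|+\big\|\operatorname{avg}_{S^k_t}D\psi\big\|\Big).$$

The derivative $\dot\Pi_i$ solves the equation for $\Pi_i$ with zero boundary data and forcing $\Pi_{i,t+1}\dot B_t$. Apply Lemma 5 with $(\gamma,b)=(\lambda_i-4\sigma\beta,\beta)$, first to $\Pi_i$ and then to $\dot\Pi_i$. The factors involving $\gamma$ cancel, leaving

$$\|\dot\Pi_{i,0}\|\le C_1\sum_te^{-2\beta|t|}\|\dot B_t\|.\tag{9}$$

Write $\Pi=(\Pi_{i,0})_i$, so that $\dot\Delta_k=\Pi\dot v_0+\dot\Pi v_0$. The estimates above give linear maps $X^k_t,X'^k_t,X''^k_t$, of norm at most $C_1e^{-\beta|t|/2}$, with

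$$\dot\Delta_k=\sum_t\big(X^k_t\,\psi(y^k_t)+X'^k_t\,\psi(y^0_t)\big)+\sum_{t\text{ common step}}X''^k_t\big(\operatorname{avg}_{S^k_t}D\psi\big).\tag{10}$$

In particular, $|\dot\Delta_k|\le C_1\|\psi\|_{C^1(M)}$.

*Step 2: one coefficient is onto.* Let $t_*\le-1$ if $\sigma=1$, and $t_*=0$ if $\sigma=-1$. This is not a common step.

In the charts of $y^k$, the linearised orbit equation is block diagonal. A forcing $q\in\mathbb R^d$ at the single step $t_*$ therefore produces $\dot y^k_0=\Gamma^k_0\zeta$ with $\zeta\in E$. The map $q\mapsto\zeta$ is onto, with least singular value bounded below in terms of $t_*$ and the system. At common times, $|\dot y^k_t|\le C_1|\zeta|$. By (9),

$$\big|X^k_{t_*}q-\Pi(\Gamma^0_0)^{-1}\Gamma^k_0\zeta\big|\le C_1|v_0||\zeta| .$$

The restriction $\Pi|_E$ is bounded and triangular with identity diagonal blocks, so it has a bounded inverse. Also, $\Gamma$ is continuous on $\Lambda$. Hence there is $\delta_0>0$, independent of $t_*$, with the following property. If the tuple has diameter below $\delta_0$ in $\Lambda$, then every $X^k_{t_*}$ is onto, with least singular value at least some $c_*=c_*(t_*)>0$. Decrease $\delta_0$ so that such tuples share their letter at time $0$.

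*Step 3: the segments keep their distance.* Lemma 5, with $\gamma=0$ on the common times, gives

$$|y^l_t-y^0_t|\le C_1e^{-\beta|t|/2}|y^l_0-y^0_0|+e^{C\varepsilon N}r .$$

Since $c\circ T^{t_*}$ is bounded below on $\Lambda$, there is $c_1=c_1(t_*)>0$ with $|y^k_t-y^k_{t_*}|\ge2c_1e^{-\varepsilon|t|}$ for $t\ne t_*$. So there is $\delta_1(t_*)>0$ such that, if $\max_l|y^l_0-y^0_0|<\delta_1(t_*)$ and $N$ is large,

$$\operatorname{dist}(y^k_{t_*},S^l_t)\ge c_1e^{-\varepsilon|t|}\qquad\text{for all }k,l\text{ and all common steps }t.\tag{11}$$

*Step 4: choosing the branches.* We find $t_*$ and $\bar y^0,\dots,\bar y^K\in Y$ that satisfy the smallness conditions of Steps 2 and 3, and also

$$\bar y^k_{t_*}\ne\bar y^l_t\qquad\text{whenever }(l,t)\ne(k,t_*).\tag{12}$$

Suppose first that $\{y_0:y\in Y\}$ is uncountable. Take $t_*=-1$ or $0$, according to $\sigma$. Non-critical preimages of a point under an iterate of $f$ are isolated, hence countable. So the forward orbit of each of these positions meets those of only countably many others. Choose an uncountable subset of $Y$ with pairwise disjoint orbits, and take $K+1$ of its points near an accumulation point. Together with Lemma 6, this gives (12).

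Otherwise, uncountably many points of $Y$ have the same position $y_0$. This forces $\sigma=1$. Indeed, for $\sigma=-1$ they share all letters at negative times, so (4) and the invertibility of $J_t$ would make their pasts equal. Choose $K+1$ of these points within $\delta_0$ of each other. Their pasts differ, so their positions at some time $t_*<0$ are pairwise distinct. An equality $\bar y^k_{t_*}=\bar y^l_t$ with $t\ne t_*$ would make their common future eventually periodic, contrary to Lemma 6. The condition of Step 3 holds because the positions at time $0$ coincide.

*Step 5: choosing the perturbations.* Let $0\le\chi\le1$ be smooth, equal to $1$ on $|z|\le\frac12$ and to $0$ on $|z|\ge1$. For $q=(q_1,\dots,q_K)\in(\mathbb R^d)^K$ put

$$\psi^q(z)=\sum_{k=1}^K q_k\,\chi\big((z-\bar y^k_{t_*})/\delta\big).$$

Choose a large $t_{\max}>|t_*|$, then a small $\delta$, then small neighbourhoods $U_k$ of $\bar y^k$. By (12), we can arrange that $\psi^q(y^k_{t_*})=q_k$ for $1\le k\le K$, and that $\psi^q$ vanishes at every other $y^l_t$ with $|t|\le t_{\max}$.

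For $|q|\le1$, the remaining terms in the first sum of (10) are then $O(e^{-\beta t_{\max}/2})$. By (11), a segment $S^l_t$ meets the support of $\psi^q$ only if $c_1e^{-\varepsilon|t|}\le2\delta$. The second sum is therefore $O(\delta^{\beta/(2\varepsilon)-1})=O(\delta^3)$.

Thus $q\mapsto\dot\Delta(\psi^q)$ can be made to differ by at most $c_*/4$ from $q\mapsto(X^k_{t_*}q_k)_k$, uniformly in the collision and in large $N$.

Finally, approximate the $dK$ basis fields $\psi^q$ in $C^1(M)$ by combinations of $\varphi_1,\dots,\varphi_m$. By (10), a good enough approximation changes this linear map by at most another $c_*/4$, again uniformly. So $D\Delta(0)$ is onto, with least singular value bounded below independently of $N$. ∎

### 4.4 Non-Concentration

Fix $\xi$ such that Proposition 11 holds for every type, every $K$ and $m$, and every piece $\mathcal G'$ in the countable decompositions of $\mathcal G$. This event has probability one, and no further randomness is used.

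**Proposition 13 (Few Words per Cube).** *There is $C_*=C_*(d,L)$ with the following property. For every system with $f\in\mathcal G+\xi$ and $h>0$, all large $N$ and every $r$-cube $Q$,*

$$\#\big\{(a(T^{-\sigma j}x))_{0\le j<N}:\ x\in G_N,\ x_0\in Q\big\}\le e^{hN+C_*\varepsilon N}r^{D_\sigma}.$$

*Proof.* If $E=0$, this is (5). Otherwise, suppose the bound fails for infinitely many $N$. Choose one representative $x$ for each word. By (G2), at the cost of a factor $e^{3\varepsilon N}$, we may keep a set $S$ of representatives with a common outer word.

For a word $w$ of length $n$, let $S_w$ consist of the representatives whose word begins with $w$. Choose $w$ maximising $e^{\varepsilon n}\#S_w$ over $\varepsilon N\le n\le N$. Comparing with length $\lceil\varepsilon N\rceil$ and using (5) gives

$$e^{hN+(C_*-C)\varepsilon N}r^{D_\sigma}\le\#S_w\le e^{h(N-n)+6\varepsilon N}.\tag{13}$$

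For large $C_*$ this implies $hn\le\alpha dN$, so $n\le N/2$.

By maximality, every extension $w'$ of $w$ by $j\le N/2$ letters satisfies

$$\#S_{w'}\le e^{-\varepsilon j}\,\#S_w.\tag{14}$$

In particular, the next letter is not constant on $S_w$. The outer letter is constant, so it must be $*$. Therefore $T^{-\sigma n}S_w\subset\Lambda$.

Let $\nu_N$ be the uniform probability on $T^{-\sigma n}S_w$. Pass to a subsequence converging weakly to a probability $\nu$ on the compact set $\Lambda$. A set defined by finitely many letters is both open and closed in $\Lambda$. Hence (14) shows that $\nu$ has no atoms, so $Y=\operatorname{supp}\nu$ is uncountable. Since $n\to\infty$, all points of $Y$ have the same letters at the times $\sigma j$, $j\ge1$.

Take $K>C'/\varepsilon$, with $C'$ from Proposition 11, and apply Lemma 12. Each $\nu_N(U_k)$ is bounded below along the subsequence. Every tuple with $y^k\in U_k\cap T^{-\sigma n}S_w$ is an $m$-transversal collision, and distinct tuples have distinct patterns. So there are at least a constant times $(\#S_w)^K$ such patterns.

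For $C_*$ large in terms of $d$ and $L$, (13) and Proposition 11 now give $e^{K\varepsilon N}=O(e^{C'N})$. This contradicts the choice of $K$. ∎

## 5 Attractor Geometry

### 5.1 The Covering Bound

The upper bound needs no randomness. It is known for diffeomorphisms (Ledrappier and Young, 1985) and repellers (Feng and Simon, 2020). We include a proof in the present generality.

**Proposition 14 (Covering).** *For every system and all large $N$, the set $\{x_0:x\in G_N\}$ meets at most $e^{C\varepsilon N}r^{-D(\mu)}$ of the $r$-cubes.*

*Proof.* Let $\tau_\sigma\le1/(8\beta)$ attain (1), and put $n_\sigma=\lfloor\tau_\sigma\alpha N\rfloor\le N/16$. Give $E_i$ the width $w_i=e^{-|\lambda_i|n_\sigma}$, where $\sigma\lambda_i<0$. Order the blocks by decreasing width, breaking ties by increasing $|\lambda_i|$.

Fix a word on $[-n_{+1}-\varepsilon N,\,n_{-1}]$ and a point $x\in G_N$ with this word. By Lemma 7, every orbit with this word stays in the charts of $x$ on $[-n_{+1},n_{-1}]$. Let $z_t$ be the difference of two such orbits in these charts, so that $|z_t|\le1$.

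Fix $i$, and consider the blocks from the $i$-th onwards. Let $F^+$ be the sum of those with positive exponent, and $F^-$ the sum of those with negative exponent. They form the top and bottom parts of the spectrum. Apply Lemma 5 on $[0,n_{-1}]$, with $E^+=F^+$, $b=\varepsilon$, and $\gamma$ equal to the least exponent in $F^+$ minus $3\varepsilon$. Argue symmetrically for $F^-$. This gives

$$|P_{F^\pm}z_0|\le\tfrac14|z_0|+2e^{2\varepsilon N}w_i .$$

Hence $|z_0|\le2|P_{<i}z_0|+8e^{2\varepsilon N}w_i$, where $P_{<i}$ projects onto the earlier blocks.

Once the earlier coordinates are known to precision $r$, the $i$-th therefore has at most $e^{C\varepsilon N}\max\{1,w_i/r\}^{d_i}$ possible values at that precision. Returning to the original coordinates costs a factor $e^{C\varepsilon N}$. By (5), the total number of cubes is at most

$$e^{h(n_{+1}+n_{-1})+C\varepsilon N}\prod_i\max\{1,w_i/r\}^{d_i}.$$

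By the choice of $\tau_\sigma$, this is at most $e^{C\varepsilon N}r^{-D(\mu)}$. ∎

### 5.2 Proof of Theorem 4

Fix $\xi$ as in Section 4.4, any $g\in\mathcal G$, and any hyperbolic measure $\mu$ of $g+\xi$. Write $D=D(\mu)$.

Among the cubes of Proposition 14, those of mass below $e^{-(C+1)\varepsilon N}r^D$ have total mass at most $e^{-\varepsilon N}$. By Borel–Cantelli, the upper local dimension is at most $D+C\varepsilon/\alpha$ almost everywhere. If $h=0$, then $D=0$ and the lower bound is trivial.

Suppose $h>0$. A word on $(-N,N)$ is determined by its two halves. Proposition 13 for both signs, together with (G4), gives

$$\hat\mu\{x\in G_N:x_0\in Q\}\le e^{C\varepsilon N}r^{D}$$

for all large $N$ and all $r$-cubes $Q$.

Let $\mu_j$ be the image under $x\mapsto x_0$ of $\hat\mu$ restricted to $\bigcap_{N\ge j}G_N$. Its lower local dimension is at least $D-C\varepsilon/\alpha$. Since $\mu_j\le\mu$, the differentiation theorem shows that $\mu_j(B(x,r))/\mu(B(x,r))$ has a positive limit $\mu_j$-almost everywhere. Since $\mu_j\uparrow\mu$, the same lower bound holds for $\mu$ almost everywhere.

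The radii $e^{-\alpha N}$ suffice to compute local dimensions. Neither $C$ nor $\alpha$ depends on $\varepsilon$, so letting $\varepsilon\to0$ completes the proof. ∎

## 6 Practical Implications

Throughout this section, $\xi$ lies in the almost sure event of Theorem 4.

### 6.1 The Kaplan–Yorke Formula

List the exponents with multiplicity as $\ell_1\ge\dots\ge\ell_d$. Let $k\ge0$ be maximal with $\ell_1+\dots+\ell_k\ge0$. Put $d_{\rm KY}=d$ if $k=d$, and otherwise

$$d_{\rm KY}=k+\frac{\ell_1+\dots+\ell_k}{|\ell_{k+1}|}.$$

**Corollary 15 (Kaplan–Yorke Formula).** *For every $g\in\mathcal G$, a hyperbolic measure of $g+\xi$ has dimension $d_{\rm KY}$ if and only if $h=\sum_i\ell_i^+$. In particular, the formula holds for every hyperbolic SRB measure of every diffeomorphism in $\mathcal G+\xi$.*

*Proof.* Let $u$ be the number of positive exponents. Ruelle's inequality gives $h\le\sum\ell_i^+$. If equality holds, (2) gives $D_{-1}=u$ and $D_{+1}=d_{\rm KY}-u$. Otherwise $D_{-1}<u$ and $D_{+1}\le d_{\rm KY}-u$. SRB measures of diffeomorphisms satisfy the equality (Ledrappier and Young, 1985). ∎

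By exact dimensionality, "dimension" here may mean Hausdorff, packing or information dimension. The case $\mathcal G=\{g\}$ is the almost-every-perturbation statement that the conjecture asks for, within the class of hyperbolic SRB measures. Taking all polynomial maps for $\mathcal G$ gives a single entire $\xi$ that works for every polynomial of every degree.

### 6.2 A Moran Equation for Non-Conformal Repellers

A *repeller* of $f$ is a compact, locally maximal set $X=f(X)$ on which $f$ is uniformly expanding. The inverse branches of $f$ form a system of local contractions with attractor $X$, which is the nonlinear geometric form of a PIFS.

Let $P(s)$ be the subadditive pressure on $X$ of $\log\phi^s((Df^n)^{-1})$, where $\phi^s$ is Falconer's singular value function. The equation $P(s_0)=0$ is the non-conformal Moran equation.

**Corollary 16 (Dimension of Repellers).** *For every $g\in\mathcal G$, every repeller of $g+\xi$ has Hausdorff and box dimension $s_0$.*

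*Proof.* The upper box dimension is at most $s_0$ (Feng and Simon, 2020, Theorem 1.3). For $s\le d$, the variational principle of Cao, Feng and Huang (2008) gives

$$P(s)=\sup_\mu\big[h-c_1-\dots-c_{\lfloor s\rfloor}-(s-\lfloor s\rfloor)c_{\lfloor s\rfloor+1}\big].$$

The supremum is over ergodic measures on $X$, with exponents $c_1\le\dots\le c_d$. Ruelle's inequality gives $s_0\le d$. For $s<s_0$ we have $P(s)>0$, so some such measure has $D(\mu)\ge s$. It is hyperbolic, and Theorem 4 gives $\dim_HX\ge s$. ∎

### 6.3 Trained Denoisers

**Corollary 17 (All Weights and Schedules).** *Fix countably many network architectures, each $C^3$ jointly in its input and weights. Almost surely, Theorem 4 and Corollaries 15 and 16 hold for $\Phi+\xi$, where $\Phi$ is the DDIM map of any of these architectures, with any weights and any finite schedule.*

*Proof.* For a fixed architecture and number of steps, $\Phi$ depends in a locally Lipschitz way on the weights and on the schedule values $\bar\alpha_t\in(0,1)$. These maps therefore form a finite-dimensional family. ∎

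The weights may be trained after $\xi$ has been drawn, by any procedure. The statement concerns measures invariant under iteration of the whole map, rather than the law produced by one denoising pass. Entropy matters here: a point mass at a saddle has dimension $0$, although its Kaplan–Yorke number is positive.

## 7 Conclusion

After one random perturbation, which may be analytic, entropy and Lyapunov exponents determine the dimension of every hyperbolic measure throughout a finite-dimensional family. A drop in dimension would require arbitrarily many independent coincidences, and finitely many parameters cannot supply them.

The theorem does not cover zero exponents, and hence does not directly cover flows. It does not assert that SRB measures exist. It also leaves open what happens without the field $\xi$, for example for Lebesgue almost every polynomial map of a fixed degree.
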